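\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{op}{Open Problem}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Voronoi neighbors in long binary codes]{The maximum number of Voronoi neighbors in long binary codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimal codewords of a binary linear code are the Voronoi neighbors of the zero word. We determine, within a factor $O(n)$, the largest average number of Voronoi neighbors in an arbitrary binary code of length $n$ with $N$ words, for $2\le N\le 2^{n-1}$. Equivalently, in this range we determine within the same factor the maximum number of edges of a $0/1$-polytope with $N$ vertices in $\R^n$. The largest possible average degree is $(1+1/\sqrt2)^{n+o(n)}$. Almost all pairs of codewords can be neighbors at every rate below $3/4$, and at no rate above it, whereas the threshold for linear codes and for random codes is $1/2$. We also show that all pairs can be neighbors in long codes of rate $0.381$, beyond the upper bound $0.283\ldots$ for linear codes.
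\end{abstract}

\maketitle

\section{Introduction}

A \emph{code} of length $n$ is a nonempty subset $C$ of $\{0,1\}^n\subset\R^n$. The \emph{Voronoi region} of a codeword consists of the points of $\R^n$ for which it is a nearest codeword. This is its decision region in soft decision decoding. Two codewords are \emph{neighbors} if their regions share a facet. How many neighbors can a codeword have on average?

Let $e(C)$ be the number of unordered pairs of neighbors, and put $M(C)=2e(C)/|C|$. If $C$ is linear, then $M(C)$ is the number of minimal codewords, that is, of nonzero codewords with inclusion-minimal support \cite{A1}. Alahmadi, Aldred, dela Cruz, Sol\'e and Thomassen \cite{AACST} studied the exponent $\mu(R)$ of the maximum of $M(C)$ over linear codes of rate $R$. They computed its analogue for cycle codes of graphs, and they asked whether $\mu$ is continuous, whether it is concave, and where it is largest. We solve the corresponding problem for the class of all binary codes.

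The problem is also a basic one about polytopes. For $z\in\{0,1\}^n$ we have $|z-v|^2=|v|^2+\langle \mathbf 1-2v,z\rangle$, so finding a nearest codeword amounts to optimizing a linear function on $C$. Hence $x$ and $y$ are neighbors exactly when $[x,y]$ is an edge of the convex hull of $C$. Thus $e(C)$ and $M(C)$ are the number of edges and the average degree of an arbitrary $0/1$-polytope.

Let $M^*(n,N)$ be the maximum of $M(C)$ over all codes of length $n$ with $N$ words. The \emph{rate} of such a code is $\frac1n\log_2N$. For $0<R<1$ put
$$\nu(R)=\limsup_{n\to\infty}\frac1n\log_2M^*(n,2^{\lceil Rn\rceil}).$$
Let $H(p)=-p\log_2p-(1-p)\log_2(1-p)$, and define
\begin{equation}\label{phi}
\varphi(R)=\begin{cases}
R & \text{for } 0\le R\le 3/4,\\
H(2-2R)-1+R & \text{for } 3/4\le R\le 5/6,\\
\log_23-R & \text{for } 5/6\le R\le 1.
\end{cases}
\end{equation}
Our main result (Theorem~\ref{main}) is that, for $2\le N\le 2^{n-1}$ and $R=\frac1n\log_2N$,
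$$\frac cn\,2^{n\varphi(R)}\le M^*(n,N)\le 2\cdot 2^{n\varphi(R)},$$
where $c>0$ is an absolute constant. So $\nu=\varphi$ on $(0,1)$. This function is continuous and concave, and its maximum $\log_2(1+1/\sqrt2)\approx0.7716$ is attained at $R=(3-\sqrt2)/2\approx 0.7929$.

We then ask how closely the trivial bound $M(C)\le|C|-1$ can be approached. In linear codes and in random codes, almost all pairs are non-neighbors at any fixed rate above $1/2$. For general codes the threshold turns out to be exactly $3/4$ (Theorem~\ref{threshold}). Finally, there are long codes of rate $0.381$ that meet the trivial bound with equality (Theorem~\ref{neighborly}). No long linear code of that rate can do so.

The upper bound is essentially known in network information theory. The main new point is that it can be attained by edges of a polytope. The usual way to recognize an edge is to check that the smallest subcube containing it has no further codeword, or only one. The subcubes spanned by our edges contain exponentially many codewords.

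\section{Known bounds on $M(C)$}

We begin with linear $[n,k]$ codes. The matroid bound $M(C)\le\binom n{k-1}$ of \cite{DSL} gives $\mu(R)\le H(R)$. Random coding \cite{AB} gives $\mu(R)=R$ for $R<1/2$, where almost all codewords of a typical code are minimal, and $\mu(R)\ge H(R)-1+R$ for $R>1/2$. Agrell \cite{A2} studied the \emph{neighbor ratio}
$$\Gamma(C)=\frac{M(C)}{|C|-1},$$
which is the proportion of pairs that are neighbors. His bound, quoted as Theorem~1 in \cite{AACST}, gives $\Gamma(C)=O(1/n)$ for linear codes of any fixed rate above $1/2$.

For random subsets of the cube, Kaibel and Remshagen \cite{KR} found the same threshold: $\Gamma(C)$ tends to $1$ at rates below $1/2$ and to $0$ at rates above $1/2$. Extremal work on $0/1$-polytopes has been concerned mostly with facets; see \cite{Z}, and \cite{CF} for the asymptotics of the logarithm of their maximum number.

Call a code \emph{neighborly} if all pairs of its words are neighbors, so that its convex hull is a $2$-neighborly polytope. Aichholzer \cite{Ai} asked for the largest size of such a code, and small lengths have been settled by computer \cite{Ai,Ma}. A linear code is neighborly if and only if it is intersecting. Long intersecting codes exist at rates below $1-\frac12\log_23\approx0.2075$, and do not exist at rates above $0.283\ldots$ \cite{CL}. The separating systems of Randriambololona \cite{Ra} are neighborly and have a slightly larger rate, still below $0.21$. This is the best earlier rate known to us. Random codes are neighborly up to rate about $0.1705$ \cite{BEF}.

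We shall use a standard test for edges. Throughout, $+$ is addition in $\R^n$ and $\oplus$ is addition modulo $2$. A word is \emph{between} $x$ and $y$ if it agrees with them wherever they agree with each other. A \emph{representation} of a pair $x,y\in C$ is an expression of $(x+y)/2$ as a convex combination of distinct codewords with positive coefficients.

\begin{lem}\label{mid}
Let $x,y$ be distinct words of a code $C$.
\begin{enumerate}
\item[(a)] Every word used in a representation is between $x$ and $y$.
\item[(b)] The words $x,y$ are neighbors if and only if no representation uses a word other than $x,y$.
\item[(c)] No representation uses exactly one word other than $x,y$.
\end{enumerate}
\end{lem}

\begin{proof}
An average of zeros and ones equals $0$ or $1$ only if all its terms do, which gives (a). The words used in some representation are precisely the vertices of the smallest face containing $(x+y)/2$, which gives (b). Three distinct vertices of the cube are affinely independent, which gives (c).
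\end{proof}

In particular, different pairs of neighbors have different sums, so
\begin{equation}\label{sums}
e(C)\le|C+C|.
\end{equation}
Moreover, two neighbors remain neighbors when other words are deleted from the code, and when words that are not between them are added.

\section{Sums of two codes}

\begin{thm}\label{sumset}
If $A,B$ are codes of length $n$ and $0\le t\le1$, then
$$|A+B|\le\Bigl(\frac{2+2^t}{4^t}\Bigr)^n\bigl(|A|\,|B|\bigr)^t.$$
\end{thm}

In asymptotic form this is essentially contained in the converse part of a theorem of Saeedi Bidokhti and Kramer \cite[Theorem 8]{SK} on the diamond network with a binary adder channel. We include a short proof of the form we need. The auxiliary variable $U$ below is theirs. We use an elementary contraction estimate in place of their generalization of Mrs.\ Gerber's lemma.

In this section we write words over the alphabet $\{-1,1\}$. The case $t=1$ is trivial, so fix $0\le t<1$ and put
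$$S=2+2^t,\qquad \rho=\frac{2-2^t}{S},\qquad \kappa=\frac{2\sqrt\rho}{1+\rho},\qquad v=\frac2S=\frac{1+\rho}2 .$$
Then $v\ge1/2$ and $\kappa^2v=1-2^{t-1}$. Define a probability distribution on $\{-1,1\}^3$ by
$$Q(x,y,u)=\tfrac18(1+\sqrt\rho\,xu)(1+\sqrt\rho\,yu),$$
and let $z=(x+y)/2$. Under $Q$ each of $x,y,u$ is uniform, and $x,y$ are conditionally independent given $u$. Direct calculation gives
\begin{equation}\label{Q}
Q(x,y)=\begin{cases}1/S,&x=y,\\2^{t-1}/S,&x\ne y,\end{cases}
\qquad
Q(z)=\begin{cases}1/S,&z=\pm1,\\2^{t}/S,&z=0,\end{cases}
\end{equation}
and $Q(u\mid x,y)=(1+\kappa zu)/2$.

Let $(X,Y)$ be any random pair of words of length $n$, and let $Z=(X+Y)/2$. Given $(X,Y)$, choose $U_1,\dots,U_n\in\{-1,1\}$ independently, with $U_i$ of mean $\kappa Z_i$. We write $D_X$, $D_{XY}$, $D_Z$, and so on, for the Kullback--Leibler divergence, in bits, of the law of the indicated variables from the corresponding law under the product distribution $Q^n$.

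\begin{lem}\label{div}
We have $D_X+D_Y\le D_{XY}+(1-t)D_Z$.
\end{lem}

\begin{proof}
Since $Q(x,y,u)Q(u)=Q(x,u)Q(y,u)$, the quantity $D_{XYU}+D_U-D_{XU}-D_{YU}$ equals the conditional mutual information $I(X;Y\mid U)$, which is nonnegative. Also $D_{XYU}=D_{XY}$, because the conditional law of $U$ given $(X,Y)$ is the same as under $Q^n$. Therefore
$$D_X+D_Y\le D_{XU}+D_{YU}\le D_{XY}+D_U.$$
It remains to prove that $D_U\le(1-t)D_Z$.

Let first $n=1$, and let $\beta$ be the mean of $Z$. For real $\theta$,
$$\sum_zQ(z)e^{\theta z}=1-v+v\cosh\theta\le e^{v\theta^2/2}.$$
Indeed, comparing the coefficients of $\theta^{2k}$ reduces this to $v^{k-1}(2k-1)!!\ge1$, which holds since $v\ge1/3$. By the variational inequality for divergence, $D_Z\ln2\ge\theta\beta-v\theta^2/2$. Taking $\theta=\beta/v$ gives $\beta^2\le 2vD_Z\ln 2$. The mean of $U$ is $\kappa\beta$, so
$$D_U=\frac1{\ln2}\sum_{k\ge1}\frac{(\kappa\beta)^{2k}}{2k(2k-1)}\le\kappa^2\beta^2\le 2\ln2\,(1-2^{t-1})D_Z\le2(\ln2)^2(1-t)D_Z.$$
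This suffices, as $2(\ln2)^2<1$.

For general $n$ we use the usual tensorization. By the chain rule, $D_U$ is the sum over $i$ of the mean divergence of the conditional law of $U_i$ given $U_1,\dots,U_{i-1}$. Given $Z_1,\dots,Z_{i-1}$, the variable $U_i$ is independent of $U_1,\dots,U_{i-1}$. So, by convexity, the $i$th term does not decrease if we condition on $Z_1,\dots,Z_{i-1}$ instead. By the case $n=1$ it is then at most $1-t$ times the mean divergence of the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$. These last divergences add up to $D_Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sumset}]
Let $K=|A+B|$. For each element of $A+B$ fix one pair in $A\times B$ with that sum, and let $(X,Y)$ be uniform on these $K$ pairs. Then $Z$ is also uniform on $K$ values. If $w$ is the mean Hamming distance from $X$ to $Y$, then \eqref{Q} gives
$$D_{XY}=n\log_2S+(1-t)w-\log_2K,\qquad D_Z=n\log_2S-tw-\log_2K.$$
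Moreover $D_X\ge n-\log_2|A|$ and $D_Y\ge n-\log_2|B|$. Multiplying Lemma~\ref{div} by $t$ and using $D_Z\ge0$, we get
$$t\bigl(2n-\log_2(|A|\,|B|)\bigr)\le tD_{XY}+(1-t)D_Z=n\log_2S-\log_2K,$$
as required.
\end{proof}

\section{Cayley sums of linear codes}

We return to the alphabet $\{0,1\}$. A pair can be the only pair with its sum and still fail to be an edge, since an edge must also exclude all longer representations. We now construct codes for which this stronger requirement costs almost nothing.

Let $h_0=0$, and let $h_1,\dots,h_{\ell-1}$ be the unit vectors of $\R^{\ell-1}$. The \emph{Cayley sum} of codes $A_0,\dots,A_{\ell-1}$ of equal length is the code
$$\{(h_a,z):\ 0\le a<\ell,\ z\in A_a\}.$$
We call the $A_a$ its \emph{layers}.

Fix $a\ne b$, words $x\in A_a$ and $y\in A_b$, and an ordered partition of their coordinates into blocks $T_1,\dots,T_s$. We say that $T_j$ is \emph{forced by $A_a$} if every $z\in A_a$ that is between $x$ and $y$, and agrees with $x$ on $T_1\cup\dots\cup T_{j-1}$, also agrees with $x$ on $T_j$. We define \emph{forced by $A_b$} in the same way, with $z\in A_b$ and agreement with $y$.

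\begin{lem}\label{force}
If every block is forced by $A_a$ or by $A_b$, then $(h_a,x)$ and $(h_b,y)$ are neighbors in the Cayley sum.
\end{lem}

\begin{proof}
Take a representation of this pair. The points $h_0,\dots,h_{\ell-1}$ are affinely independent, so the layers $A_a$ and $A_b$ each receive total weight $1/2$. Hence $x+y=\xi+\eta$, where $\xi$ and $\eta$ are the weighted averages of the words used from $A_a$ and from $A_b$. All these words are between $x$ and $y$.

We show by induction on $j$ that, on $T_j$, the words used from $A_a$ agree with $x$ and those used from $A_b$ agree with $y$. By symmetry we may suppose that $T_j$ is forced by $A_a$. The first assertion then follows from the induction hypothesis. So $\xi=x$ on $T_j$, and consequently $\eta=y$ on $T_j$. As $y$ is a $0/1$ vector and $\eta$ is an average of $0/1$ vectors, the second assertion follows.

Thus only $(h_a,x)$ and $(h_b,y)$ are used, and Lemma~\ref{mid}(b) applies.
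\end{proof}

Given a matrix $P$ over $\F$ with $m$ columns, call $d\in\F^m$ \emph{free} if the columns of $P$ in the support of $d$ are linearly independent. Blocks will be forced by the following observation:
\begin{equation}\label{free}
\text{if $x\oplus y$ is free, $z$ is between $x$ and $y$, and $Pz=Px$, then $z=x$.}
\end{equation}
Indeed, $z\oplus x$ lies in the kernel of $P$, and its support is contained in that of $x\oplus y$.

The next construction is modeled on time sharing between the two orders of successive decoding on the binary adder channel \cite[Chapter 15]{CT}.

\begin{thm}\label{two}
For $1\le r\le m$ there is a code $C_{m,r}$ of length $2m+1$ with $2^{2m-r+1}$ words and
$$e(C_{m,r})\ge\frac1{16}\,4^{m-r}\binom mr^2 .$$
\end{thm}

\begin{proof}
A uniformly random square matrix over $\F$ is invertible with probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. So some $r\times m$ matrix $P$ has at least $\frac14\binom mr$ free words of weight $r$. Its kernel $B$ has $2^{m-r}$ words. Let $C_{m,r}$ be the Cayley sum of
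$$A_0=B\times\F^m\qquad\text{and}\qquad A_1=\F^m\times B.$$
For $b,b'\in B$ and free words $d,d'$, consider
$$x=(b,\ b'\oplus d')\in A_0,\qquad y=(b\oplus d,\ b')\in A_1.$$
By \eqref{free}, the first $m$ coordinates are forced by $A_0$ and the last $m$ by $A_1$. By Lemma~\ref{force} we obtain a pair of neighbors. Different choices of $(b,b',d,d')$ give different pairs.
\end{proof}

\section{Applications to $\nu(R)$}

\begin{thm}\label{main}
There is an absolute constant $c>0$ such that, if $2\le N\le2^{n-1}$ and $R=\frac1n\log_2N$, then
$$\frac cn\,2^{n\varphi(R)}\le M^*(n,N)\le2\cdot2^{n\varphi(R)},$$
where $\varphi$ is given by \eqref{phi}.
\end{thm}

\begin{proof}
Put $g(p)=H(p)+1-p$, and let $p$ be the point of $[1/3,1/2]$ nearest to $2-2R$. Note that $g(1/2)=3/2$ and that $g$ has maximum $g(1/3)=\log_23$. Write $\Phi=N2^{n\varphi(R)}$. Then $\Phi=N^2$ for $R\le3/4$, and $\Phi=2^{ng(p)}$ for $R\ge3/4$. We must show that the maximum of $e(C)$ is at most $\Phi$ and at least a constant times $\Phi/n$.

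For the upper bound, \eqref{sums} and Theorem~\ref{sumset} give
\begin{equation}\label{upper}
\frac1n\log_2e(C)\le\log_2(2+2^t)-t(2-2R)\qquad(0\le t\le1).
\end{equation}
Take $t=1$ if $R\le3/4$, and $t=0$ if $R\ge5/6$. Otherwise $p=2-2R$, and we define $t$ by $2^t=2p/(1-p)$. The right side of \eqref{upper} becomes
$$\log_2\frac2{1-p}-p\log_2\frac{2p}{1-p}=g(p).$$
In each case $e(C)\le\Phi$.

For the lower bound we may assume $n\ge14$, since every code with at least two words has a pair of neighbors. Let $m=\lfloor n/2\rfloor-1$ and $r=\lceil pm\rceil$. The code $C_{m,r}$ has length at most $n-1$. Append zeros to obtain a code $C'$ of length $n$. Its size $N'$ satisfies
$$\log_2N'\le2m(1-p/2)+1\le n(1-p/2).$$
We have $|g'|\le2$ on $[1/3,2/3]$, and this interval contains $p$ and $r/m$. As $n-2m\le3$, it follows that
$$2m\,g(r/m)\ge2m\,g(p)-4\ge n\,g(p)-9.$$
Theorem~\ref{two} and the standard estimate $\binom mr\ge2^{mH(r/m)}/\sqrt{2m}$ now give
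$$e(C')\ge\frac{2^{2mg(r/m)}}{32m}\ge\frac{2^{ng(p)}}{2^{13}\,n}.$$

Suppose that $N\ge N'$. Add to $C'$ any $N-N'$ words with last coordinate $1$, which is possible since $N\le2^{n-1}$. No new word is between two old ones, so no pair of neighbors is lost. Since $2^{ng(p)}\ge\Phi$ for every $R$, we are done.

Suppose that $N<N'$. Then $R<1-p/2$, which forces $R<3/4$ and $p=1/2$. Hence $N'\le2^{3n/4}$ and $e(C')\ge N'^2/(2^{13}n)$. A random subset of $C'$ of size $N$ contains a given pair with probability at least $N^2/(2N'^2)$. So some such subset has at least $N^2/(2^{14}n)=\Phi/(2^{14}n)$ pairs of neighbors.
\end{proof}

\begin{cor}\label{nu}
For $0<R<1$ we have $\nu(R)=\varphi(R)$, and the upper limit defining $\nu(R)$ is a limit. The function $\nu$ is concave and continuously differentiable. Its maximum is $\log_2(1+1/\sqrt2)$, attained only at $R^*=(3-\sqrt2)/2$.
\end{cor}

\begin{proof}
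The function $\varphi$ is continuous, so the first statement follows from Theorem~\ref{main}. The derivative of $\varphi$ is $1$ on the first interval of \eqref{phi} and $-1$ on the last. On the middle interval it is $1-2\log_2\frac{1-p}p$ with $p=2-2R$. This decreases from $1$ to $-1$ and vanishes at $p=\sqrt2-1$. There $\varphi(R)=H(p)-p/2=-\log_2(1-p)=\log_2(1+1/\sqrt2)$.
\end{proof}

\begin{cor}
Every $0/1$-polytope in $\R^n$ has average degree at most $2(1+1/\sqrt2)^n$. There is an absolute constant $c'>0$ such that, for every $n$, some $0/1$-polytope in $\R^n$ has minimum degree at least $c'(1+1/\sqrt2)^n/n$.
\end{cor}

\begin{proof}
For the first statement use \eqref{sums} and Theorem~\ref{sumset} with $t=1/2$. For the second we may assume that $n$ is large. Apply Theorem~\ref{main} with $N=2^{\lceil R^*n\rceil}$. Since $|\varphi'|\le1$, the rounding costs at most a factor $2$. A graph of average degree $M$ has an induced subgraph of minimum degree at least $M/2$, and we pass to the corresponding subcode.
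\end{proof}

We have $H(0.78)<0.761$ and $\varphi(0.78)>0.769$, and $H'\le-1\le\varphi'$ on $[0.78,1)$. So the matroid bound shows that $\nu(R)>\mu(R)$ on this interval. At these rates the codes above have exponentially more neighbors per word than any linear code.

\section{Codes in which almost all pairs are neighbors}

The equality $\nu(R)=R$ for $R\le3/4$ does not yet say that the neighbor ratio can tend to $1$. For this we use many layers, any two of which force each other.

\begin{thm}\label{threshold}\leavevmode
\begin{enumerate}
\item[(a)] If $C$ has length $n$ and $2^{3n/4+\Delta}$ words, where $\Delta\ge0$, then $\Gamma(C)\le4\cdot2^{-6\Delta^2/n}$.
\item[(b)] For all large $n$ there is a code $C$ of length $n$ with
$$\log_2|C|\ge\tfrac34n-O\bigl(n^{2/3}\sqrt{\ln n}\bigr)\qquad\text{and}\qquad\Gamma(C)\ge1-O(n^{-1/3}).$$
\end{enumerate}
Consequently, the largest neighbor ratio of a code of length $n$ with $2^{\lceil Rn\rceil}$ words tends to $1$ if $0<R<3/4$, and to $0$ if $3/4<R\le1$.
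\end{thm}

The pairings in the proof of (b) come from Kotzig's $1$-factorization of a complete graph in which any two factors form a Hamiltonian cycle \cite{Ko}. Decoding a chain of blocks from one known block is a familiar device in coding theory; see for instance \cite{HU}.

\begin{proof}
(a) Let $N=|C|$ and $u=4\Delta/n\in[0,1]$. For $t=1-u$ we have
$$\frac{2+2^t}{4^t}=2^{3u/2}\cosh\frac{u\ln2}2\le2^{3u/2+u^2/8}.$$
By \eqref{sums} and Theorem~\ref{sumset}, $e(C)\le N^22^{-2u\Delta+nu^2/8}=N^22^{-6\Delta^2/n}$. Now divide by $\binom N2\ge N^2/4$.

(b) Choose an odd prime $\ell$ with $n^{1/3}\le\ell\le2n^{1/3}$, and put
$$m=\lfloor n/\ell\rfloor-1,\qquad s=\sqrt{m\ln m},\qquad r=\lceil m/2+2s\rceil.$$
For a random $r\times m$ matrix, a given word of weight $w$ fails to be free with probability at most $2^{w-r}$. By Hoeffding's inequality, the proportion of words of length $m$ with weight above $m/2+s$ is at most $m^{-2}$. So we can fix a matrix $P$ for which the proportion of words that are not free is at most $m^{-2}+2^{-s}\le2m^{-2}$.

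Write a word of length $\ell m$ as $z=(z_i)_{i\in\mathbb Z_\ell}$ with blocks $z_i\in\F^m$. For $a\in\mathbb Z_\ell$ let
$$A_a=\{z:\ Pz_a=0\ \text{ and }\ Pz_{a+j}=Pz_{a-j}\text{ for all }j\in\mathbb Z_\ell\}.$$
The Cayley sum of these $\ell$ codes has length $\ell m+\ell-1\le n$. Append zeros to obtain a code $C$ of length $n$. The layers are cyclic shifts of one another, and each is defined by $r(\ell+1)/2$ linear equations. Hence
$$\log_2|C|\ge\ell m-\frac{r(\ell+1)}2=\frac34\ell m-O(m+\ell s)=\frac34n-O\bigl(n^{2/3}\sqrt{\ln n}\bigr).$$

We claim that $x\in A_a$ and $y\in A_b$ give a pair of neighbors whenever $a\ne b$ and all the words $x_i\oplus y_i$ are free. Put $\delta=b-a$ and take the blocks in the order
$$a,\ \ a+2\delta,\ \ a-2\delta,\ \ a+4\delta,\ \ a-4\delta,\ \dots,\ a+(\ell-1)\delta,\ \ a-(\ell-1)\delta.$$
Every block occurs once, because $\ell$ is an odd prime. The first block is forced by $A_a$, by \eqref{free} and the equations $Pz_a=0=Px_a$. Consider a later block $i$, with predecessor $i'$. Either $i+i'=2a$ or $i+i'=2b$. In the first case, if $z\in A_a$ and $z_{i'}=x_{i'}$, then
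$$Pz_i=Pz_{i'}=Px_{i'}=Px_i,$$
so block $i$ is forced by $A_a$, again by \eqref{free}. In the second case it is forced by $A_b$ in the same way. Lemma~\ref{force} proves the claim.

Now choose two words of $C$ independently and uniformly. They come from the same layer with probability $1/\ell$. Condition on their coming from given layers $a\ne b$, so that $x\in A_a$ and $y\in A_b$ are independent and uniform. For $i\ne a$ the projection of the linear code $A_a$ on block $i$ is onto: place any word in the blocks $i$ and $2a-i$, and zeros elsewhere. So for each $i$ at least one of $x_i,y_i$ is uniform on $\F^m$, and hence so is $x_i\oplus y_i$. By the claim,
$$\Gamma(C)\ge1-\frac1\ell-\frac{2\ell}{m^2}=1-O(n^{-1/3}).$$

For the last statement of the theorem, note that a random subcode of $C$ of any given size at least $2$ has expected neighbor ratio at least $\Gamma(C)$.
\end{proof}

\section{Codes in which all pairs are neighbors}

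We concatenate a small neighborly code with a random outer code. The existence of a neighborly code of length $5$ with ten words is known from computer enumeration \cite{Ai}, \cite[Table 2]{Ma}. Here is a description that can be checked by hand.

\begin{lem}\label{ten}
The code $W$ formed by the cyclic shifts of $11000$ and $11010$ is neighborly.
\end{lem}

\begin{proof}
Name each word by its support in $\mathbb Z_5$, so that
$$W=\{01,\,12,\,23,\,34,\,04,\ 013,\,124,\,023,\,134,\,024\}.$$
This set is invariant under $i\mapsto i+1$ and $i\mapsto1-i$, which leaves seven pairs to consider. A representation of a pair uses only words between them. If the two words have the same weight, it uses only words of that weight, since $W$ has just two weights. The remaining candidates are as follows.
$$\begin{array}{c|c|c|c|c|c|c|c}
\text{pair}&01,12&01,23&013,124&013,023&01,013&12,013&23,013\\ \hline
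\text{others}&\text{none}&12&134&\text{none}&\text{none}&01&023
\end{array}$$
There is never more than one, so Lemma~\ref{mid}(b) and (c) apply.
\end{proof}

\begin{thm}\label{neighborly}
There is an absolute constant $c''>0$ such that, for every $n$, some neighborly code of length $n$ has at least
$$c''\,(1000/19)^{n/15}$$
words. In particular, for large $n$ there is a $2$-neighborly $0/1$-polytope in $\R^n$ with more than $2^{0.381n}$ vertices.
\end{thm}

The exponent is the one that ordinary expurgation gives when only the equation $x+y=z+z'$ is to be avoided in $W^m$. The proof shows that all longer representations can be avoided at the same rate.

\begin{proof}
We may assume that $n$ is large. Let $m=\lfloor n/5\rfloor$, $\lambda=(1000/19)^{1/3}$, $\varepsilon=1/20$ and $N=\lfloor\varepsilon\lambda^m\rfloor$. Choose a list of $N$ independent uniform words of $W^m$, each consisting of $m$ blocks from $W$. Call $z$ a \emph{mixture} of $x$ and $y$ if $z_i\in\{x_i,y_i\}$ for every block $i$. An ordered tuple $(x,y,z^1,\dots,z^k)$ of entries from different positions of the list is \emph{bad} in the following three cases.
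\begin{enumerate}
\item[(i)] $k=0$ and $x=y$.
\item[(ii)] $k=5$ and every $z^j$ is a mixture of $x$ and $y$.
\item[(iii)] $2\le k\le4$, every $z^j$ is a mixture of $x$ and $y$, and the sets $J_i=\{j:z^j_i=y_i\}$, for the blocks $i$ with $x_i\ne y_i$, take at most $2^{k-1}$ different values.
\end{enumerate}

For a given tuple, (i) has probability $10^{-m}\le\lambda^{-m}$. Case (ii) has probability at most $5^{-5m}\le\lambda^{-6m}$, because $\lambda^6<3125$. For (iii), fix a family of $2^{k-1}$ subsets of $\{1,\dots,k\}$ that is to contain all the $J_i$. There are at most $2^{2^k}$ such families. One block meets the requirements with probability
$$\pi_k=10^{-k}\Bigl(\frac1{10}+\frac9{10}\,2^{k-1}\Bigr),$$
where the two terms correspond to $x_i=y_i$ and $x_i\ne y_i$. We have $\pi_2=\lambda^{-3}$ and $\pi_{k+1}\le\pi_k/5\le\pi_k/\lambda$. So (iii) has probability at most $2^{2^k}\lambda^{-(k+1)m}$. The expected number of bad tuples is therefore at most
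$$N\Bigl(\varepsilon+\varepsilon^6+\sum_{k=2}^42^{2^k}\varepsilon^{k+1}\Bigr)<\frac N2 .$$
Fix a list with at most $N/2$ bad tuples and delete one entry from each. What remains is a code $C$ with at least $N/2$ words and no bad tuple.

Suppose that two distinct words $x,y\in C$ are not neighbors. By Lemma~\ref{mid} there is a convex combination
$$\tfrac12(x+y)=\alpha x+\beta y+\sum_{j=1}^k\gamma_jz^j$$
in which $k\ge2$, all $\gamma_j$ are positive, and $x,y,z^1,\dots,z^k$ are distinct words of $C$. Restrict this equation to a block $i$. If $x_i=y_i$, then every $z^j_i$ equals $x_i$. If $x_i\ne y_i$, then every $z^j_i$ lies in $\{x_i,y_i\}$ by Lemma~\ref{ten}. So the $z^j$ are mixtures of $x$ and $y$, and $k\le4$ by (ii). Furthermore, whenever $x_i\ne y_i$ we have
$$\sum_{j\in J_i}\gamma_j=\tfrac12-\beta.$$
Since $\gamma_1>0$, two sets that differ only in the element $1$ cannot both satisfy this equation. So the $J_i$ take at most $2^{k-1}$ values, and the tuple is bad by (iii). This contradiction shows that $C$ is neighborly.

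Append zeros to reach length $n$. Finally, $\frac1{15}\log_2(1000/19)=0.3811\ldots$.
\end{proof}

\section{Conclusion and open problems}

For long codes, dropping linearity has the following effects.
\begin{itemize}
\item The exponent of the average number of neighbors becomes the function \eqref{phi}. It exceeds the matroid upper bound for linear codes when $0.78\le R<1$.
\item The rate up to which almost all pairs can be neighbors rises from $1/2$ to $3/4$.
\item The rate up to which all pairs can be neighbors rises from at most $0.283\ldots$ to at least $0.381$.
\end{itemize}

The last of these rates is not determined here. In a neighborly code all pairs have different sums, so its asymptotic rate is at most $0.5753$ by \cite{CLZ}.

\begin{op}
What is the largest asymptotic rate of neighborly codes? Is it at least $1/2$?
\end{op}

The two bounds in Theorem~\ref{main} differ by a factor of order $n$.

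\begin{op}
What is the order of magnitude of $M^*(n,2^{\lceil Rn\rceil})$ for $3/4<R<1$?
\end{op}

All Voronoi regions of a linear code are congruent, and our constructions do not guarantee this.

\begin{op}
Is there a family of codes of some fixed rate above $1/2$, each with a transitive group of isometries, whose neighbor ratio tends to $1$?
\end{op}

\end{document}
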